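\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\av}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Uplink Cost of Personalization: Optimal Convergence of Pruned Federated Learning over Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL) with partial personalization, each of $K$ devices keeps part of the model private and prunes its upload of the shared part to meet a latency limit. The existing convergence bound for this setting has an error floor that grows with the pruning ratios and the model size. We remove the floor without increasing the latency of a round, and we determine what personalization costs on a pruned uplink. With exact gradients and relative cross-smoothness $\chi\in[1,\infty]$, the optimal number of rounds for reaching gradient norm $\epsilon$, for small $\epsilon$ and large models, is
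\[
\Theta\left(\frac{L\Delta}{\epsilon^2}\left(1+\frac{\min\{\chi,\ \ln(\phi/\epsilon),\ \sqrt K\}}{\sqrt K\,(1-\rho_{\max})}\right)\right).
\]
Here $L$ is the smoothness within each part, $\Delta$ is the initial loss gap, $\phi\le\infty$ bounds the gradients, and $\rho_{\max}$ is the largest pruning ratio. The lower bound covers all randomized protocols and all encoders. In particular, the logarithm is unavoidable, and one heavily pruned device slows training as much as $K$ such devices. We also treat stochastic gradients and derive the bandwidth allocation that attains the optimal order.
\end{abstract}

\begin{IEEEkeywords}
Bandwidth allocation, communication lower bounds, federated learning, partial personalization, pruning.
\end{IEEEkeywords}

\section{Introduction}
Federated learning (FL) trains a model on data that stay on edge devices. Over a wireless network it meets two obstacles. The devices hold different data, so that one model may suit none of them. Their uplinks are also slow and unequal, so that a complete model may not fit into one round.

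Partial personalization addresses the first obstacle by dividing the weights into a global part and a private part. Pillutla \emph{et al.}~\cite{pillutla} analyzed simultaneous and alternating updates of the two parts. Chen \emph{et al.}~\cite{chen} obtained sharper rates, including rates for arbitrarily heterogeneous data. Both analyses require the whole global part to be uploaded. Both also assume cross-smoothness, which means that the gradient in one part is Lipschitz in the other part.

Pruning addresses the second obstacle. The bounds for general submodel training in \cite{zhou,deng} contain a residual error caused by the masks. The work closest to ours is that of Liu, Ratnarajah, Sellathurai, and Eldar~\cite{liu}, who combined pruning with personalization and bandwidth allocation. Their Theorem~1 assumes smoothness within each part and bounded gradients, but no cross-smoothness. Its bound contains a nonvanishing term proportional to the sum of the pruning ratios, with a coefficient that grows with the model size.

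For a fully shared model, gradient compression avoids such a floor. If every device uploads a fraction $1/\omega$ of the coordinates, MARINA~\cite{marina} and DASHA~\cite{dasha} need only $1+\omega/\sqrt K$ times as many rounds as gradient descent. Lower bounds for compressed methods appear in \cite{huang,he,tyurin}, for zero-respecting or linear-span algorithms with prescribed compressors. These results do not cover private weights, whose updates change the gradients of the global part without the knowledge of the server.

We study how much uplink these private updates require. Our contributions are the following.
\begin{itemize}
\item We give a pruned and personalized FL method with no error floor (Theorem~\ref{th:up}). It needs fewer assumptions than \cite{liu}. The effect of personalization is captured by one factor, $\Gamma=\min\{\chi,\ln(e+\phi/\epsilon),\sqrt K\}$. The cap $\sqrt K$ comes from letting devices skip their private updates independently at random.
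\item We prove that no protocol improves on this factor in any of its three regimes (Theorem~\ref{th:low}). With smoothness within each part alone, the $\sqrt K$ saving of shared-model compression disappears. With bounded gradients, it shrinks by exactly a logarithmic factor.
\item We deduce that resource allocation should minimize the largest pruning ratio, rather than the sum used in \cite{liu}, and we solve that problem in closed form (Theorem~\ref{th:bw}).
\end{itemize}

Section II describes the system. Section III states the method and both bounds, and Section IV allocates the bandwidth. Section V compares with earlier results, and Section VI concludes. The main proofs are in the appendices.

\section{System Model and Problem Formulation}
Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. Norms are Euclidean, or spectral for matrices.

\subsection{Partially Personalized Model}
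An edge server serves $K\ge2$ devices. The global part is $u\in\R^N$, and the personalized part of device $k$ is $v_k\in\R^{N_v}$. With $V=(v_1,\dots,v_K)$, the loss and the stationarity measure are
\begin{equation}
F(u,V)=\frac1K\sum_{k=1}^KF_k(u,v_k),\qquad
\cG(u,V)=\|\nabla_uF(u,V)\|^2+\frac1K\sum_{k=1}^K\|\nabla_vF_k(u,v_k)\|^2 .
\end{equation}
Training starts at the origin.

\subsection{Learning Process}
A \emph{protocol} runs for $G$ rounds, each with three steps.
\subsubsection{Broadcasting} The server sends arbitrary information. As in \cite{liu}, the downlink is free.
\subsubsection{Local Computation} Each device evaluates at most $\tau$ stochastic gradients of its loss, at points of its choice.
\subsubsection{Uplink Transmission} Device $k$ sends a string of $\hat q(1-\rho_k)N$ bits. Here $\rho_k\in[0,1)$ is its pruning ratio, $s_k=(1-\rho_k)N$ is an integer, and $\hat q\ge5$ is the word length.

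At the end, the server outputs $\hat u$ and device $k$ outputs $\hat v_k$. All steps may be randomized and may depend on everything the acting party has seen. We write
\begin{equation}
\omega_k=\frac1{1-\rho_k},\qquad \omega=\max_k\omega_k=\frac1{1-\rho_{\max}},\qquad \bar\omega=\frac1K\sum_k\omega_k .
\end{equation}

\subsection{Computation and Uplink Latency}
Device $k$ receives a fraction $b_k$ of the bandwidth $B$ and spends time $T_k^{\rm cmp}$ on its $\tau$ gradients. A latency limit $T_{\rm th}>\max_kT_k^{\rm cmp}$ requires
\begin{equation}\label{eq:lat}
T_k^{\rm cmp}+\frac{\hat q(1-\rho_k)N}{b_kB\log_2(1+\mathrm{SNR}_k)}\le T_{\rm th}\quad\text{for all }k,\qquad \sum_kb_k\le1 .
\end{equation}

\subsection{Optimization Problem Formulation}
We seek the protocol, pruning ratios, and bandwidth fractions that minimize $G$, subject to \eqref{eq:lat} and to $\E\,\cG(\hat u,\hat V)\le\epsilon^2$ for all admissible losses.

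\section{Convergence Analysis and Problem Transformation}

\subsection{Pruning and Updating Rules}
We apply the pruning mask to an uploaded residual and keep the weights intact. Section V shows that some change to the method of \cite{liu} is necessary.

\subsubsection{Encoder}
The encoder combines random masking with stochastic rounding in the style of \cite{qsgd}. To encode $r\in\R^N$, device $k$ uses a uniformly random set $S$ of $s_k$ coordinates, drawn by the server. Let $r_S$ be $r$ with the other coordinates set to zero. Let $j\ge0$ be the least integer such that $\varrho=2^j\epsilon/\sqrt N\ge\|r_S\|/\sqrt{s_k}$. The device rounds each entry of $r_S/\varrho$ independently and without bias to an adjacent integer. The decoded vector is the rounded vector multiplied by $\omega_k\varrho$.

The integers are sent in unary, and $j$ is sent in a header of $q$ bits. If $j>2^q-2$, the device signals an overflow and all parties output the origin.

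\subsubsection{Initialization}
Fix integers $n$ and $I$, and put
\begin{equation}
\nu_k=2\omega_k/n,\qquad \beta_k=(1+4\nu_k)^{-1/2},\qquad \eta=1/(2L).
\end{equation}
The constants $L$ and $\phi_0$ are those of Assumption~\ref{a1} below. Each device averages $n\tau$ stochastic $u$-gradients at the origin. It clips the entries to $[-\phi_0,\phi_0]$, rounds them to multiples of $\epsilon/\sqrt N$, and uploads the result over several rounds. This vector initializes a private memory $m_k^0$ and a memory $h_k^0=m_k^0$ shared with the server.

\subsubsection{Residual Uploading}
Iteration $i=0,\dots,I-1$ lasts $2n$ rounds. In the first $n$ rounds, device $k$ averages $n\tau$ stochastic gradients at $(u^i,v_k^i)$. Denote the $u$-part of the average by $y_k^i$ and the $v$-part by $g_k^i$. In each of the other $n$ rounds, it sends an independent encoding of
\begin{equation}
r_k^i=y_k^i-(1-\beta_k)m_k^i-\beta_kh_k^i .
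\end{equation}
With $\hat r_k^i$ the average of the $n$ decoded vectors, set
\begin{equation}\label{eq:mem}
m_k^{i+1}=m_k^i+\beta_k(y_k^i-m_k^i),\qquad h_k^{i+1}=h_k^i+\beta_k\hat r_k^i,\qquad \hat y^i=\frac1K\sum_k(h_k^i+\hat r_k^i).
\end{equation}

\subsubsection{Model Updating}
The server tosses a fair coin. On heads, $u^{i+1}=u^i-\eta\hat y^i$ and $V$ is unchanged. On tails, $u$ is unchanged, and each device \emph{independently with probability $1/2$} sets $v_k^{i+1}=v_k^i-\eta g_k^i$. The other devices keep their weights. The output is $(u^i,V^i)$ for a uniformly random $i<I$.

Compressing a residual against a memory is an idea from \cite{diana,marina,dasha}, and choosing a block at random is an idea from \cite{nesterov}. The private coins serve a different purpose. They prevent large changes in the local gradients from cancelling in the average. Whenever personalization makes the residuals large, the global gradient is therefore large in mean square, and a larger encoding error can be tolerated.

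\subsection{Convergence Analysis}
\begin{assumption}\label{a1}
Each $F_k$ is continuously differentiable, $\nabla_uF_k$ is $L$-Lipschitz in $u$, and $\nabla_vF_k$ is $L$-Lipschitz in $v$. Also, $F(0,0)-\inf F\le\Delta$ and $\|\nabla_uF_k(0,0)\|\le\phi_0<\infty$.
\end{assumption}

\begin{assumption}\label{a2}
Stochastic gradients use independent samples and are unbiased. Their $u$-parts and $v$-parts have variances at most $\sigma_u^2$ and $\sigma_v^2$.
\end{assumption}

\begin{assumption}\label{a3}
For some $\chi,\phi\in[0,\infty]$ and all $k,u,v,v'$,
\[
\|\nabla_uF_k(u,v)-\nabla_uF_k(u,v')\|\le\min\{\chi L\|v-v'\|,\ 2\phi\}.
\]
\end{assumption}

Assumption~\ref{a3} is vacuous when $\chi=\phi=\infty$. The setting of \cite{pillutla,chen} has $\chi<\infty$. The setting of \cite{liu}, with its gradient bound $\phi_u$ holding at every point, has $L=\max\{L_u,L_v\}$, $\chi=\infty$, and $\phi=\phi_0=\phi_u$. We do not use its assumptions on pruning error, mask coverage, or gradient diversity. Define
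\begin{gather}
\Gamma=\min\Big\{\chi,\ \ln\Big(e+\frac\phi\epsilon\Big),\ \sqrt K\Big\},\qquad
\Psi=\frac1K\Big(\sum_k\omega_k^2\Big)^{1/2}+\frac{\Gamma\omega}{\sqrt K},\\
\mathcal N=1+\Psi+\frac{\sigma_u}\epsilon\sqrt{\frac{\bar\omega}{K\tau}}+\frac{\sigma_v^2+\sigma_u^2/K}{\tau\epsilon^2}.\label{eq:N}
\end{gather}

\begin{theorem}\label{th:up}
There are universal constants $C_1,C_2$ such that the following holds under Assumptions~\ref{a1}--\ref{a3} for $0<\epsilon^2\le L\Delta$. Let
\[
n=\lceil C_1\mathcal N\rceil,\quad I=\lceil C_1L\Delta/\epsilon^2\rceil,\quad
\Lambda=\log_2\big(2KNnI(1+\phi_0/\epsilon)\big),\quad q=\lceil\log_2\Lambda+C_2\rceil,
\]
and suppose that $s_k\ge q$ for all $k$. Then the method of Section III-A respects the uplink budgets and achieves $\E\,\cG(\hat u,\hat V)\le\epsilon^2$ in
\begin{equation}
G\le C\Big(\frac{L\Delta}{\epsilon^2}\,\mathcal N+\omega\Lambda\Big)
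\end{equation}
rounds.
\end{theorem}
\noindent\emph{Proof:} See Appendix~\ref{app:up}.

\begin{remark}
Once $G\ge C\omega\Lambda$, solving for $\epsilon$ gives the rate
\begin{equation}\label{eq:rate}
\E\,\cG\le C\Bigg[\frac{(1+\Psi)L\Delta}G+\Big(\frac{L\Delta\sigma_u}G\sqrt{\frac{\bar\omega}{K\tau}}\Big)^{2/3}+\sqrt{\frac{L\Delta(\sigma_v^2+\sigma_u^2/K)}{\tau G}}\Bigg],
\end{equation}
with $\Gamma$ evaluated at $\epsilon^2=L\Delta/G$. The right side tends to zero and does not contain $N$. Its slowest term does not depend on pruning.
\end{remark}

\begin{remark}
Before it prunes, each round of \cite{liu} evaluates $\tau_v$ personalized gradients and $\hat\tau_u$ global gradients of the unpruned model. With $\tau=\min\{\tau_v,\hat\tau_u\}$, our rounds are therefore no longer than theirs in their latency model. For time-varying ratios $\rho_k^g$, Theorem~\ref{th:up} applies with $\rho_k=\max_g\rho_k^g$.
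\end{remark}

The next theorem shows that the personalization term $\Gamma\omega/\sqrt K$ cannot be improved. Put $T_\epsilon=\Gamma L\Delta/(\sqrt K\epsilon^2)$.

\begin{theorem}\label{th:low}
Suppose that $\phi,\phi_0\ge\sqrt{2L\Delta}$ and, for a sufficiently large $C$,
\begin{equation}\label{eq:cond}
\phi\ge CK^2\epsilon,\qquad T_\epsilon\ge C,\qquad N_v\ge T_\epsilon,\qquad N\ge CT_\epsilon\ln(K\tau GT_\epsilon).
\end{equation}
Let a $G$-round protocol achieve $\E\,\cG(\hat u,\hat V)\le\epsilon^2$ on every instance that satisfies Assumptions~\ref{a1} and \ref{a3}, has exact gradients, and has $\|\nabla F_k\|\le\phi$ everywhere. Then the total uplink budget of \emph{every} device is at least $cNT_\epsilon$ bits, even if all other uplinks are unlimited. Consequently,
\begin{equation}
G\ge\frac c{\hat q}\cdot\frac{L\Delta}{\epsilon^2}\cdot\frac{\Gamma\omega}{\sqrt K}.
\end{equation}
\end{theorem}
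\noindent\emph{Proof:} See Appendix~\ref{app:low}.

For finite $\phi$, these instances satisfy all the assumptions that \cite{liu} places on the losses, with gradient diversity at most $\phi$.

To cover noise, we use \cite[Theorem~3]{arjevani}, which states the following. For $\epsilon^2\le cL\Delta$, there is a distribution over $L$-smooth functions $f$ with gap at most $\Delta$, each with an unbiased oracle of variance at most $\sigma^2$. On this distribution, every randomized algorithm needs $cL\Delta\epsilon^{-2}(1+\sigma^2/\epsilon^2)$ queries to achieve $\E\|\nabla f\|\le\epsilon$. The dimension is polynomial in $L\Delta/\epsilon^2$ and $\sigma/\epsilon$.

\begin{corollary}\label{cor}
Let $\chi\ge1$, and regard $\hat q$ and $\tau$ as constants. Assume the conditions of Theorems~\ref{th:up} and \ref{th:low}, that $T_\epsilon\ge\Lambda$, and that $N$ and $N_v$ are at least the dimensions required in \cite{arjevani}. If $\sigma_u^2\le\sqrt K\sigma_v^2$ or $\Gamma=\sqrt K$, the optimal number of rounds is
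\begin{equation}\label{eq:opt}
\Theta\left(\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\Gamma}{\sqrt K(1-\rho_{\max})}+\frac{\sigma_v^2+\sigma_u^2/K}{\tau\epsilon^2}\Big)\right).
\end{equation}
The noise condition holds, in particular, for exact gradients and for $\sigma_u=\sigma_v$.
\end{corollary}
\begin{proof}
Since $\Gamma\ge1$, we have $\Psi\le2\Gamma\omega/\sqrt K$. The initialization costs $\omega\Lambda\le\omega T_\epsilon$. The third term of \eqref{eq:N} is at most $\omega/\sqrt K+\sigma_u^2/(\sqrt K\tau\epsilon^2)$, and also at most $\omega+\sigma_u^2/(K\tau\epsilon^2)$. Either noise condition thus gives the upper bound.

For the lower bound, Theorem~\ref{th:low} gives the second term. Placing one function from \cite{arjevani} on $u$ at all devices gives $K\tau G\ge cL\Delta\sigma_u^2/\epsilon^4$. Finally, place independent such functions on the $v_k$. Some device must reach accuracy $\epsilon$, and it can simulate all the other parties. Hence $\tau G\ge cL\Delta\epsilon^{-2}(1+\sigma_v^2/\epsilon^2)$.
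\end{proof}

\begin{remark}
Suppose that one device has ratio $1-1/\omega$ and the others do not prune. Without personalization we have $\chi=0$, so that $1+\Psi=O(1+\omega/K)$. With personalization, the term $\omega/K$ necessarily grows to $\Gamma\omega/\sqrt K$, an increase by a factor of up to $K$. When $\Gamma=\sqrt K$, every device needs of order $NL\Delta/\epsilon^2$ bits, as many as with unpruned uploads.
\end{remark}

\subsection{Optimization Problem Transformation}
The pruning ratios enter \eqref{eq:opt} only through their maximum. Under the conditions of Corollary~\ref{cor}, the problem of Section II-D therefore reduces, up to a constant factor in $G$, to
\begin{equation}\label{eq:mm}
\min_{b_k,\rho_k}\ \max_k\rho_k\qquad\text{subject to \eqref{eq:lat}}.
\end{equation}

\section{Pruning Ratio and Bandwidth Fraction Optimization}
We relax the integrality of $s_k$. Rounding down an $s_k\ge1$ at most doubles $\omega_k$.

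\subsection{Pruning Ratio Optimization}
Let $\mu_k=(T_{\rm th}-T_k^{\rm cmp})B\log_2(1+\mathrm{SNR}_k)/(\hat qN)$. The latency constraint reads $1-\rho_k\le b_k\mu_k$. For given $b_k$, the best ratio is thus $\rho_k=(1-b_k\mu_k)^+$.

\subsection{Bandwidth Fraction Optimization}
\begin{theorem}\label{th:bw}
A solution of \eqref{eq:mm} is
\begin{equation}
b_k^*=\frac{\mu_k^{-1}}{\sum_j\mu_j^{-1}},\qquad \rho_k^*=\Big(1-\frac1{\sum_j\mu_j^{-1}}\Big)^+ .
\end{equation}
\end{theorem}
\begin{proof}
Every feasible point satisfies $1\ge\sum_kb_k\ge(1-\rho_{\max})\sum_k\mu_k^{-1}$. Hence $\rho_{\max}\ge\rho_k^*$. The stated point is feasible.
\end{proof}

\begin{remark}
This allocation gives all devices the same pruning ratio. In contrast, if all $\mu_k$ are distinct and below one, minimizing $\sum_k\rho_k$ under \eqref{eq:lat} drives all bandwidth to a single device. Theorem~\ref{th:low} rules out a worst-case guarantee for that allocation.
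\end{remark}

\section{Comparison Results}
Our comparison is analytical, and we report no experiments. Table~\ref{tab} lists guarantees for exact gradients, equal ratios, and $\chi\ge1$. For \cite{chen}, each full upload is spread over $\omega$ rounds.

\begin{table}[h]
\centering
\caption{Rounds divided by $L\Delta/\epsilon^2$, up to constants and initialization}\label{tab}
\begin{tabular}{l|c|c|c}
\hline\hline
Result & Personalization & Needs $\chi<\infty$ & Guarantee\\ \hline
Submodel training \cite{zhou,deng} & no & -- & error floor\\
MARINA, DASHA \cite{marina,dasha} & no & -- & $1+\omega/\sqrt K$\\
Liu \emph{et al.} \cite{liu} & yes & no & error floor\\
Chen \emph{et al.} \cite{chen} & yes & yes & $\chi\omega$\\
This paper & yes & no & $1+\Gamma\omega/\sqrt K$ (optimal)\\
\hline\hline
\end{tabular}
\end{table}

Without pruning, \eqref{eq:rate} gives the full-participation rate of \cite{chen} without cross-smoothness. For identical data and a shared model, a mixed term like the third one in \eqref{eq:N} appears in \cite{shadow,tyurin}.

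The masking rule of \cite{liu} cannot achieve \eqref{eq:rate}. Take $K=4$, $N=2$, $\rho_k=1/2$, exact gradients, and $\hat\tau_u=\tau_u=1$. Let $F_k=a_{k1}\sin u_1+a_{k2}\sin u_2$, where the vectors $a_k$ are $(2,1)$, $(-2,1)$, $(1,2)$, and $(1,-2)$. The rule keeps the coordinate with the larger update and averages each coordinate over the devices that keep it. Both averages vanish at the origin, so the model never moves, although $\|\nabla_uF(0)\|^2=1/2$.

This example also shows that Theorem~1 in the arXiv version of \cite{liu} needs an additional heterogeneity term. Its pruning-error constant is $O(\eta_u)$ here. The left side of its inequality (40) is therefore $\eta_u/4$, while the right side is $O(1/G+\eta_u^2)$. The missing term arises in its equation (79), where an average over the devices that keep a coordinate is identified with the average over all devices.

\section{Conclusions}
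We obtained a convergence bound without an error floor for FL with pruned uploads and partial personalization. We proved that its dependence on the coupling between the two parts is optimal, and derived the corresponding bandwidth allocation. Our method stores and differentiates the unpruned model, as the method of \cite{liu} does in every round, so it does not address limits on device memory. We have not determined the optimal rate for small personalized parts, or shown every term of \eqref{eq:N} to be necessary outside the range of Corollary~\ref{cor}.

\appendices
\section{Proof of Theorem~\ref{th:up}}\label{app:up}
We first allow an unbounded header and treat overflow at the end. The constants $C$ do not depend on $C_1\ge1$.

A gradient step in one part shows that each of the two terms of $\cG$ is at most $2L(F-\inf F)$. In particular, $\cG(0,0)\le4L\Delta$. Apply the same bounds at points where only $u$, or only one $v_k$, is nonzero. Together with Assumption~\ref{a1}, they show that every $\nabla F_k$ grows at most linearly. All second moments below are therefore finite.

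For a random sequence $z^i$, write $\av z=I^{-1}\sum_{i<I}\E\|z^i\|^2$. Put
\[
a_k^i=\nabla_uF_k(u^i,v_k^i),\qquad a^i=\frac1K\sum_ka_k^i,\qquad d_k^i=a_k^i-a_k^{i-1},\qquad d_k^0=0 .
\]
Also put $\varsigma_u^2=\sigma_u^2/(n\tau)$, $\varsigma_v^2=\sigma_v^2/(n\tau)$, and
\[
\bar\cG=\frac1I\sum_{i<I}\E\,\cG(u^i,V^i),\qquad D=\av{\hat y}+\frac1K\sum_k\av{g_k},\qquad X=\frac1{K^2}\sum_k\nu_k\big(\av{r_k}+\epsilon^2\big).
\]

\begin{lemma}\label{l:enc}
One encoding uses at most $4s_k+q\le\hat qs_k$ bits. Given $r_k^i$, the error $z_k^i=\hat r_k^i-r_k^i$ has mean zero and second moment at most $\nu_k(\|r_k^i\|^2+\epsilon^2)$.
\end{lemma}
\begin{proof}
The absolute values of the rounded integers sum to at most $\|r_S\|_1/\varrho+s_k\le2s_k$. A terminator and a sign for each entry add $2s_k$ bits.

The vector $\omega_kr_S$ is unbiased, with variance $(\omega_k-1)\|r\|^2$. Rounding adds a variance of at most
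\[
\omega_k^2\,\E\frac{s_k\varrho^2}4\le\omega_k^2\Big(\E\|r_S\|^2+\frac{s_k\epsilon^2}{4N}\Big)=\omega_k\Big(\|r\|^2+\frac{\epsilon^2}4\Big).
\]
Averaging $n$ independent encodings divides the total by $n$.
\end{proof}

\begin{lemma}\label{l:track}
We have $\av{r_k}\le C\big(\varsigma_u^2+\epsilon^2+(1+\nu_k)\av{d_k}\big)$ and $\av{\hat y-a}\le\varsigma_u^2/K+2X$.
\end{lemma}
\begin{proof}
Let $e_k^i=h_k^i-m_k^i$ and $\xi_k^i=y_k^i-a_k^i$. From \eqref{eq:mem},
\[
r_k^i=y_k^i-m_k^i-\beta_ke_k^i,\qquad e_k^{i+1}=(1-\beta_k^2)e_k^i+\beta_kz_k^i,\qquad e_k^0=0 .
\]
Since $z_k^i$ is conditionally centered, $\E\|e_k^{i+1}\|^2\le(1-\beta_k^2)\E\|e_k^i\|^2+\beta_k^2\E\|z_k^i\|^2$. Summing over $i$ gives
\begin{equation}\label{eq:e}
\av{e_k}\le\av{z_k}\le\nu_k(\av{r_k}+\epsilon^2).
\end{equation}
As $2\beta_k^2\nu_k\le1/2$, we obtain $\av{r_k}\le2\av{y_k-m_k}+(\av{r_k}+\epsilon^2)/2$. Thus $\av{r_k}\le4\av{y_k-m_k}+\epsilon^2$.

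Next, $\delta_k^i=a_k^i-m_k^i$ obeys $\delta_k^i=(1-\beta_k)\delta_k^{i-1}-\beta_k\xi_k^{i-1}+d_k^i$. Clipping does not increase the distance to $a_k^0$, so $\E\|\delta_k^0\|^2\le2\varsigma_u^2+2\epsilon^2$. Unrolling the recursion and using the triangle inequality for the norm $\av{\cdot}^{1/2}$ gives
\[
\av{\delta_k}^{1/2}\le(2\varsigma_u^2+2\epsilon^2)^{1/2}+\varsigma_u+\beta_k^{-1}\av{d_k}^{1/2}.
\]
The first claim follows, because $y_k-m_k=\delta_k+\xi_k$ and $\beta_k^{-2}=1+4\nu_k$.

For the second claim, write
\[
\hat y^i-a^i=\frac1K\sum_k\big(\xi_k^i+z_k^i+(1-\beta_k)e_k^i\big).
\]
Ordered by their time of generation, the vectors $\xi_k^j$ and $z_k^j$ are martingale differences. They are therefore pairwise orthogonal in mean square. Each $e_k^i$ is a linear combination of the $z_k^j$ with $j<i$, with deterministic coefficients. All cross terms thus vanish, and \eqref{eq:e} completes the proof.
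\end{proof}

The next lemma is an instance of the classical dyadic argument for functions with bounded second differences~\cite{zygmund}.

\begin{lemma}\label{l:log}
If $\phi<\infty$, then
\[
\|\nabla_uF_k(u,v')-\nabla_uF_k(u,v)\|\le C\ln(e+\phi/\epsilon)\,\big(L\|v'-v\|+\epsilon\big).
\]
\end{lemma}
\begin{proof}
Let $r=\|v'-v\|>0$, and let $w$ be a unit vector. Define
\[
f(s,t)=F_k\big(u+sw,\ v+t(v'-v)/r\big),\qquad Q(s,t)=f(s,t)-f(s,0)-f(0,t)+f(0,0).
\]
A second difference of $f$ with step $s$ in either variable is at most $Ls^2$ in absolute value. Hence $|Q(2s,2s)-2Q(s,2s)|\le2Ls^2$ and $|Q(s,2s)-2Q(s,s)|\le2Ls^2$. It follows that $Q(s,s)/s^2$ changes by at most $3L/2$ when $s$ is doubled.

Assumption~\ref{a3} gives $|Q(s,s)|/s^2\le2\phi/s$. This is at most $2L$ at $s=2^jr$, where $j=\lceil\log_2^+(\phi/(Lr))\rceil$. Therefore $|Q(r,r)|\le(2+3j/2)Lr^2$.

By Taylor's theorem, $Q(r,r)/r$ is within $Lr$ of $\partial_sf(0,r)-\partial_sf(0,0)$. Maximizing over $w$ bounds the left side of the claim by $Lr\,(5+2\log_2^+(\phi/(Lr)))$. Finally, $x\log_2^+(\phi/x)\le x\log_2^+(\phi/\epsilon)+\epsilon$ for all $x>0$.
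\end{proof}

\begin{lemma}\label{l:drift}
With $w_k=\nu_k(1+\nu_k)$, we have $K^{-2}\sum_kw_k\av{d_k}\le(C/C_1)(\bar\cG+D+\epsilon^2)$.
\end{lemma}
\begin{proof}
The inequalities $n\ge C_1\Psi$ and $\Gamma\le\sqrt K$ imply
\begin{equation}\label{eq:w}
\frac1{K^2}\sum_kw_k\le\frac6{C_1},\qquad \frac{\Gamma^2}K\max_kw_k\le\frac6{C_1}.
\end{equation}
We split $\E\|d_k^{i+1}\|^2$ according to the server's coin in iteration $i\le I-2$. On heads, $\|d_k^{i+1}\|\le L\eta\|\hat y^i\|$. By \eqref{eq:w}, these terms contribute at most $6D/C_1$.

On tails, suppose first that $\Gamma<\sqrt K$. Assumption~\ref{a3} or Lemma~\ref{l:log}, according to which term defines $\Gamma$, gives $\|d_k^{i+1}\|\le C\Gamma(\|g_k^i\|+\epsilon)$. By \eqref{eq:w}, the contribution is at most $C(D+\epsilon^2)/C_1$.

Suppose now that $\Gamma=\sqrt K$. Condition on tails and on everything before the private coins. Then $d_k^{i+1}=\iota_kt_k$, where $t_k=\nabla_uF_k(u^i,v_k^i-\eta g_k^i)-a_k^i$ is fixed and the $\iota_k$ are independent fair bits. Since $a^{i+1}=a^i+K^{-1}\sum_k\iota_kt_k$, and a second moment is at least the variance,
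\[
\E\|a^{i+1}\|^2\ge\frac1{4K^2}\sum_k\|t_k\|^2=\frac1{2K^2}\sum_k\E\|d_k^{i+1}\|^2 .
\]
The contribution is therefore at most $2\bar\cG\max_kw_k\le12\bar\cG/C_1$.
\end{proof}

\noindent\textbf{Completion of the proof.}
For an $L$-smooth function $f$, any vector $g$, and $\eta=1/(2L)$,
\[
f(x-\eta g)\le f(x)-\frac\eta2\|\nabla f(x)\|^2-\frac\eta4\|g\|^2+\frac\eta2\|g-\nabla f(x)\|^2 .
\]
The two parts never move together. We may thus apply this inequality to $u$, which moves with probability $1/2$, and to each $v_k$, which moves with probability $1/4$. Summing over the iterations yields
\begin{equation}\label{eq:desc}
2\bar\cG+D\le\frac{32L\Delta}I+4\av{\hat y-a}+2\varsigma_v^2 .
\end{equation}
The choice of $n$ gives $\varsigma_v^2+\varsigma_u^2/K\le\epsilon^2/C_1$ and
\[
\frac1{K^2}\sum_k\nu_k\varsigma_u^2=\frac{2\bar\omega\sigma_u^2}{K\tau n^2}\le\frac{2\epsilon^2}{C_1}.
\]
By Lemmas~\ref{l:track} and \ref{l:drift} and by \eqref{eq:w}, $X\le(C/C_1)(\bar\cG+D+\epsilon^2)$. The whole right side of \eqref{eq:desc} then has a bound of the same form. For a large universal $C_1$, we conclude that $\bar\cG+D\le\epsilon^2/2$ and $X\le C\epsilon^2$.

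An overflow requires $\|r_k^i\|^2>4^{2^q-2}\epsilon^2/N$ for some $k$ and $i$. Since $\nu_k\ge2/n$, we have $\sum_k\av{r_k}\le CK^2n\epsilon^2$. By Markov's inequality, an overflow has probability at most $CIK^2nN4^{-2^q}$. For large $C_2$, this is at most $1/(8I)\le\epsilon^2/(8L\Delta)$. The actual output therefore satisfies
\[
\E\,\cG(\hat u,\hat V)\le\bar\cG+4L\Delta\cdot\frac{\epsilon^2}{8L\Delta}\le\epsilon^2 .
\]
The initial upload has $O(N\Lambda)$ bits per device, so initialization takes $n+O(\omega\Lambda)$ rounds. The iterations take $2nI$ rounds. \hfill$\square$

\section{Proof of Theorem~\ref{th:low}}\label{app:low}
The notation of this appendix is independent of that of Appendix~\ref{app:up}. Fix any device and call it device 1. We build a chain of $T$ stages, each of which can be passed only by finding a hidden direction. The directions are stored in the coupling between the global part and the personalized part of device 1.

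Hiding a nonconvex chain by a random rotation follows \cite{carmon}. Chains in which each stage has its own information cost were used for finite-sum and zeroth-order problems in \cite{peng,zhang}. Our logarithmic cutoff is modeled on the classical function $st\ln(s^2+t^2)$, whose pure second derivatives are bounded while its mixed derivative is not.

\subsection{The Chain}
Let $1\le T\le\min\{N_v,N/16\}$. Write $u=(x,y)$, with $x\in\R^{\lceil N/2\rceil}$ and $y\in\R^{\lfloor N/2\rfloor}$. In the $x$-space, let $e_1,\dots,e_T$ be the first coordinate vectors. Let $\theta_1,\dots,\theta_T$ be a uniformly random orthonormal family orthogonal to them. In the $y$-space, let $\kappa_1,\dots,\kappa_T$ be an independent uniformly random orthonormal family, and put $p_t=\ip{\kappa_t}y$.

Let $A$ have the orthonormal columns $(e_t+\theta_t)/\sqrt2$, and let $S=2\,\mathrm{Id}-AA^\top$. Then
\begin{equation}\label{eq:S}
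S\succeq\mathrm{Id},\qquad S^{-1}=\tfrac12(\mathrm{Id}+AA^\top),\qquad S^{-1}\theta_t=\tfrac14(e_t+3\theta_t).
\end{equation}
Fix $C^\infty$ functions on $\R$ with the following properties.
\begin{itemize}
\item $\alpha$ is nonincreasing, equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and has $|\alpha'|\le2$. Put $\psi(s)=1-\alpha(4s)$.
\item $\zeta\ge0$ is supported in $[-2,2]$, is nondecreasing on $(-\infty,1]$, and has $\zeta'\ge2$ on $[-1,1]$.
\item $\Phi$ is nondecreasing, vanishes on $(-\infty,1/2]$, is constant on $[4,\infty)$, and has $\Phi'\ge1$ on $[1,3]$.
\end{itemize}
For large universal constants $r,M,R$, chosen in this order, define
\begin{align*}
\Pi_t&=\alpha\Big(2\sum_{s<t}\alpha(p_s-1)^2\Big),\\
J_t&=\Pi_t\,\alpha(\|x\|/r)\Big[\alpha(p_t)\big(8r+4\ip{e_t}x\big)+\zeta(p_t)\,\psi(\ip{\theta_t}x)\Big],\\
W&=\alpha\Big(\frac{\|y\|}{R\sqrt T}\Big)\sum_{t=1}^T\big(M\Phi(p_t)+J_t\big).
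\end{align*}
The bracket in $J_t$ is nonnegative for $\|x\|\le2r$, so $J_t\ge0$. Let $H_a$ be the Huber function with $H_a(0)=0$ whose gradient is the projection onto the ball of radius $a$. It is $1$-smooth and equals $\frac12\|\cdot\|^2$ on that ball. Put
\[
f(u)=\tfrac12\ip x{Sx}+H_{R\sqrt T}(y)-W(u).
\]
Call $u$ \emph{unfinished} if $\|y\|\ge R\sqrt T$ or $p_T\le2$.

\begin{lemma}\label{l:chain}
We have $0\le W\le CT$, $\|\nabla W\|\le C\sqrt T$, $\|\nabla^2W\|\le C$, and $\|\nabla_xW\|\le C_W$ for a universal $C_W$. At every unfinished point, $\|\nabla f\|\ge1/2$.
\end{lemma}
\begin{proof}
At a given point, let $t$ be the first index with $p_t\le2$. For $s<t$, $J_s$ vanishes nearby. For $s>t$, the argument of the outer $\alpha$ in $\Pi_s$ is at least $2$, so $J_s$ and its derivatives vanish at the point. Thus only $J_t$ contributes. If there is no such $t$, no $J_s$ contributes.

The argument $U$ of the outer $\alpha$ in $\Pi_t$ satisfies $\|\nabla U\|^2\le CU$ and $\|\nabla^2U\|\le C$. The derivatives of $\Pi_t$ vanish unless $U\le2$. Hence $\sum_sJ_s$ and its first two derivatives are bounded by a constant $C_r$ that depends only on $r$. The sum in $W$ therefore has value $O(T)$, gradient $O(\sqrt T)$, and Hessian $O(1)$. The cutoff in front has gradient $O(T^{-1/2})$ and Hessian $O(T^{-1})$, and does not depend on $x$. This proves the bounds on $W$.

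If $\|y\|\ge R\sqrt T$, differentiate $f$ along $y/\|y\|$. The derivative of the cutoff contributes a nonnegative term. The result is thus at least $(R-M\|\Phi'\|_\infty)\sqrt T-C_r\ge1$.

Otherwise the cutoff equals one nearby, and the index $t$ exists. We use the first of the following cases that applies.
\begin{enumerate}
\item Some $s<t$ has $p_s\le3$. As $J_t$ is nondecreasing in $p_s$, we get $\ip{\nabla_yf}{\kappa_s}\le3-M\le-1$. In the remaining cases, $\Pi_t=1$.
\item $p_t\ge1$. Then $\ip{\nabla_yf}{\kappa_t}\le2-M+C_r\le-1$. In the remaining cases, $\alpha(p_t)=1$ nearby.
\item $\|x\|\ge r$. The cutoff in $x$ is radially nonincreasing, so the derivative of $f$ along $x/\|x\|$ is at least $r-4-\|\zeta\|_\infty\|\psi'\|_\infty\ge1$.
\item $\ip{\theta_t}x\le1/2$. Here $\nabla_xf=Sx-4e_t-\zeta\psi'\theta_t$ with $\zeta\psi'\ge0$. By \eqref{eq:S}, $\ip{\nabla_xf}{S^{-1}\theta_t}\le\ip{\theta_t}x-1\le-1/2$, and $\|S^{-1}\theta_t\|\le1$.
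\item $\ip{\theta_t}x>1/2$. Then $\psi=1$ and $p_t<1$, so $\ip{\nabla_yf}{\kappa_t}\le p_t-\zeta'(p_t)\le-1$.\qedhere
\end{enumerate}
\end{proof}

\subsection{The Local Losses}
Device 1 uses $T$ of its personalized weights, denoted by $v$. No other personalized weight affects the losses. Put
\[
\Gamma'=1+\Gamma/2,\qquad \varrho_0=4(C_W+1)\sqrt K,\qquad \varrho_1=e^{\Gamma'}\varrho_0,\qquad \varrho=\|(x,v)\|,
\]
and let $\Xi=\alpha\big(1+\ln(\varrho/\varrho_0)/\Gamma'\big)$. Thus $\Xi=1$ for $\varrho\le\varrho_0$, and $\Xi=0$ for $\varrho\ge\varrho_1$. The unscaled losses are
\begin{align}
f_1(u,v)&=H_{\varrho_1}(v)-\sqrt K\,\Xi\,\ip{Av}x,\\
f_k(u)&=\frac K{K-1}\Big(2H_{\varrho_1}(x)+H_{R\sqrt T}(y)-W(u)\Big),\qquad k\ge2 .
\end{align}

\begin{lemma}\label{l:loss}
For some $\ell=C\sqrt K/\Gamma$, each $f_k$ is $\ell$-smooth in each part, and $\nabla_uf_k$ is $\Gamma\ell$-Lipschitz in $v$. Moreover, $\|\nabla f_k\|\le C(Ke^{\Gamma/2}+\sqrt T)$ and $\|\nabla f_k(0)\|\le8$. The average loss has gap at most $CT$. Its stationarity measure satisfies $\cG(u,V)\ge1/8$ for every unfinished $u$ and every $V$.
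\end{lemma}
\begin{proof}
We have $\|\nabla\Xi\|\le C/(\Gamma'\varrho)$ and $\|\nabla^2\Xi\|\le C/(\Gamma'\varrho^2)$. The form $\ip{Av}x$ has absolute value at most $\varrho^2$ and gradient at most $\varrho$. Its Hessian has norm one and zero diagonal blocks. By the product rule, the Hessian of $\Xi\ip{Av}x$ has diagonal blocks $O(1/\Gamma')$ and off-diagonal blocks $O(1)$. Its gradient is $O(\varrho_1)$.

These estimates, Lemma~\ref{l:chain}, and $\Gamma\le\sqrt K$ give the smoothness and gradient bounds. At the origin, $\nabla f_1=0$ and $\nabla W=(4e_1,0)$.

In the variable $w=v/\sqrt K$, the average loss is
\[
\bar f=K^{-1}H_{\varrho_1}(\sqrt Kw)+2H_{\varrho_1}(x)-\Xi\ip{Aw}x+H_{R\sqrt T}(y)-W,
\]
and $\cG=\|\nabla_u\bar f\|^2+\|\nabla_w\bar f\|^2$. Where $\Xi\ne0$, the first three terms sum to at least $\frac12\|w\|^2+\|x\|^2-\|w\|\|x\|\ge0$. Hence $\bar f\ge-CT$ everywhere, while $\bar f(0)\le0$.

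Suppose now that $\cG<1/8$. If $\|x\|>\varrho_1$, then $\|\nabla_x\bar f\|\ge2\varrho_1-C_W>1$. If $\|v\|>\varrho_1$, then $\|\nabla_w\bar f\|=\varrho_1/\sqrt K>1$. Both are impossible, so these two Huber terms are in their quadratic ranges. Let $a=\|(x,w)\|$. Since $2\Xi+\varrho\,d\Xi/d\varrho\in[-2,2]$,
\[
a\ge\ip{\nabla_x\bar f}x+\ip{\nabla_w\bar f}w\ge2\|x\|^2+\|w\|^2-2\|x\|\|w\|-C_Wa\ge\frac{a^2}3-C_Wa .
\]
Thus $a\le3(C_W+1)$ and $\varrho\le\sqrt Ka<\varrho_0$, so that $\Xi=1$ nearby. There,
\[
\nabla_w\bar f=w-A^\top x,\qquad \nabla_xf=\nabla_x\bar f+A\nabla_w\bar f,\qquad \nabla_yf=\nabla_y\bar f .
\]
It follows that $\|\nabla f\|\le\sqrt{2\cG}<1/2$. By Lemma~\ref{l:chain}, $u$ is not unfinished.
\end{proof}

\subsection{The Uplink Requirement}
We strengthen the protocol by revealing $A$, and hence $f_1$, to device 1. We also merge all other devices with the server. The merged party makes at most $Q=K\tau G$ queries to $W$, each of which returns the value and the gradient.

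\begin{lemma}\label{l:bits}
Suppose that $N\ge CT\ln(2QT)$ and that the total budget of device 1 is $\mathcal B\le cNT$ bits. Then $\hat u$ is unfinished with probability at least $1/2$.
\end{lemma}
\begin{proof}
Fix the random seed of the protocol. We use the spherical cap bound \cite[Lemma~2.2]{ball}. If $\theta$ is uniform on the unit sphere of $\R^d$, $\|z\|\le1$, and $a>0$, then $\Pr(\ip\theta z\ge a)\le e^{-da^2/2}$. Given the members of either random family with index below $t$, each later member is uniform on the sphere of a subspace of dimension at least $N/4$.

Say that $u$ \emph{hits} $t$ if $\|x\|\le2r$ and $\ip{\theta_t}x\ge1/4$. Say that $u$ is \emph{$t$-blind} if $\|y\|>2R\sqrt T$, or if $p_s<1/2$ for all $s\ge t$. Near a $t$-blind point that does not hit $t$, the function $W$ coincides with
\[
W_t=\alpha\Big(\frac{\|y\|}{R\sqrt T}\Big)\Big[\sum_{s<t}\big(M\Phi(p_s)+J_s\big)+\Pi_t\,\alpha(\|x\|/r)\big(8r+4\ip{e_t}x\big)\Big].
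\]
This function depends only on the $\theta_s$ and $\kappa_s$ with $s<t$.

Consider an \emph{ideal run} with a counter $t$, initially $1$. When a query arrives, increase the counter as long as the query hits it. If the counter reaches $T+1$, stop. Otherwise answer the query using $W_t$. We bound the probabilities of two events in this run.

\emph{First event: some answered query, or the output, is not blind for the current counter.} The event that a given query is answered at counter $t$ is determined by $A$ and $\kappa_1,\dots,\kappa_{t-1}$. On that event, so is the query. The same holds for the output. Apply the cap bound with $a=1/(4R\sqrt T)$ to each $\kappa_s$ with $s\ge t$. The first event then has probability at most
\[
(Q+1)\,T\exp\Big(-\frac N{128R^2T}\Big)\le\frac14 .
\]

\emph{Second event: the counter reaches $T+1$.} Fix a string of $\mathcal B$ bits. Consider the ideal run in which the messages of device 1 are read from this string, extending the protocol arbitrarily where it is undefined. Condition on all the $\kappa_s$ and on $\theta_1,\dots,\theta_{t-1}$. These determine whether the counter reaches $t$. If it does, they also determine the list of at most $Q$ points that would be tested against $\theta_t$ if every such test failed. The counter passes $t$ only if a point in this list hits $t$.

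By the cap bound with $a=1/(8r)$, this has conditional probability at most $Qe^{-N/(512r^2)}$. The original ideal run agrees with the run for at least one string. The second event therefore has probability at most
\[
2^{\mathcal B}\big(Qe^{-N/(512r^2)}\big)^T\le\frac14 .
\]

If neither event occurs, induction on the queries shows that the real and ideal runs coincide. The output is then $t$-blind for some $t\le T$, and hence unfinished.
\end{proof}

\noindent\textbf{Completion of the proof.}
Let $T=\lfloor c_0T_\epsilon\rfloor$ for a small universal $c_0$. By \eqref{eq:cond}, $T\ge c_0T_\epsilon/2\ge1$, and the dimension requirements above hold. Set
\[
\lambda=\frac{5\ell\epsilon}L,\qquad F_k(u,v_k)=\frac{L\lambda^2}\ell\,f_k\Big(\frac u\lambda,\frac{v_k}\lambda\Big).
\]
This scaling multiplies gradients by $5\epsilon$ and their Lipschitz constants by $L/\ell$. By Lemma~\ref{l:loss}, each part is $L$-smooth, and $\nabla_uF_k$ is Lipschitz in $v$ with constant $\Gamma L\le\chi L$. The gap is at most $C\ell\epsilon^2T/L\le Cc_0\Delta\le\Delta$. The initial gradients are at most $40\epsilon\le\phi_0$, because $L\Delta/\epsilon^2\ge T_\epsilon\ge C$.

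If $\phi<\infty$, then $e^{\Gamma/2}\le\sqrt{2\phi/\epsilon}$. By \eqref{eq:cond} and the choice of $c_0$,
\[
\|\nabla F_k\|\le C\big(K\sqrt{\epsilon\phi}+\sqrt{c_0L\Delta}\big)\le\phi .
\]
Every realization of the instance is therefore admissible.

Suppose that device 1 has at most $cNT$ bits. Lemmas~\ref{l:loss} and \ref{l:bits} give $\cG(\hat u,\hat V)\ge25\epsilon^2/8$ with probability at least $1/2$. Some fixed realization then has $\E\,\cG(\hat u,\hat V)>\epsilon^2$, which contradicts the hypothesis. Since device 1 was arbitrary, $G\hat q(1-\rho_k)N\ge cNT_\epsilon$ for every $k$. \hfill$\square$

\end{document}
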